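\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Nb}{\overline{\mathbb N}}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbf E}
\newcommand{\prob}{\mathbf P}
\newcommand{\One}{\mathbf 1}
\newcommand{\D}{\mathrm d}

\begin{document}

\title{A Short Proof of the Equivalence of Random Stopping Times in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solan, Tsirelson, and Vieille proved that, in discrete time, randomized,
behavior, and mixed stopping times induce the same joint distributions of state
and time, namely, the stopping measures. We give a short proof of their theorem,
for an arbitrary probability space and a filtration that need not be complete.
The one delicate step reduces to a one-line orthogonality computation. We also
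derive their second main result, on stopping games, from a product formula.
\end{abstract}

\section{Introduction}

A player who wishes to stop a process at random can do so in several ways. She
can spread a unit of probability over the dates, as in Chalasani and Jha (2001).
She can toss a coin at each date, as in Yasuda (1985) and Rosenberg, Solan, and
Vieille (2001). Or she can draw an ordinary stopping time before play begins, in
the manner of Aumann (1964). Solan, Tsirelson, and Vieille (2012), henceforth
STV, proved that in discrete time these three devices generate the same
distributions over outcomes, and they characterized these distributions.

The difficulty lies with the third device. One has to show that the probability
of stopping at time $n$, averaged over the initial draw, depends only on the
information available at time $n$. This can fail unless null sets are neglected
(STV, Example~1), so it is not a consequence of the measurability assertion in
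Fubini's theorem. STV give two arguments. One identifies the $L_2$ space of a
product with a space of $L_2$-valued functions. The other applies the strong law
of large numbers on an infinite product space, and then uses Fubini's theorem to
select a good sample sequence. Shmaya and Solan (2014, Lemma~1), who treat
continuous time, rely on STV for this step.

In this paper we prove the theorem by a cycle of four implications, with no
auxiliary lemma. There are two simplifications. First, we subtract from the
averaged probability its conditional expectation, and observe that the
difference is orthogonal to itself. No vector-valued functions, sampling, or
completed $\sigma$-algebras are needed. Second, we pass from a distribution
directly to a coin-tossing rule. Any adapted $[0,1]$-valued process is such a
rule, so the recursive correction on null sets that STV use to make the
probabilities sum to one everywhere is not needed either.

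The ingredients are known, and what we contribute is the short route to the
theorem. The hazard-rate formula goes back to Kuhn (1953), and both it and the
quantile construction appear in STV. Testing against functions of the form
$g-\E[g\mid\F_n]$ is a standard device, and our computation is an instance of
the folklore principle that conditional expectation commutes with integration
over a parameter. The closest uses known to us are those of Beiglb\"ock, Cox,
and Huesmann (2017, Theorem~3.8), who characterize randomized stopping times on
Wiener space by such test functions, and of Nikeghbali and Yor (2005), who
average the optional stopping identity over an independently drawn stopping
time.

Section~\ref{sec:rv} describes external randomization without reference to a
filtration. Section~\ref{sec:model} recalls the definitions and states the
theorem, whose proof occupies Section~\ref{sec:proof}. Section~\ref{sec:games}
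deals with stopping games.

\section{Randomized Integer-Valued Random Variables}\label{sec:rv}

Write $\N=\{1,2,\dots\}$ and $\Nb=\N\cup\{\infty\}$, with
$\min\emptyset=\infty$. Let $(I,\B,\lambda)$ be the interval $[0,1]$ with its
Borel sets and Lebesgue measure. Fix a probability space $(\Omega,\F,P)$, and
let $\E$ denote expectation under $P$.

Let $\nu$ be a probability measure on $\Omega\times\Nb$ whose marginal on
$\Omega$ is $P$. Its \emph{densities} are the Radon--Nikodym derivatives $p_n$
given by
\[
\nu(A\times\{n\})=\E[\One_A\,p_n],\qquad \forall A\in\F,\ n\in\Nb .
\]
Almost surely they are nonnegative and sum to $1$. Hence two such measures are
equal if and only if their densities agree a.s.\ for every finite $n$.

Now let $(R,\mathcal R,Q)$ be a second probability space, representing a
lottery, and let $T:R\times\Omega\to\Nb$ be
$(\mathcal R\otimes\F)$-measurable. The \emph{detailed distribution} of $T$ is
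the law of $(\omega,T(r,\omega))$ under $Q\otimes P$. Its marginal on $\Omega$
is $P$, and by Fubini's theorem its densities are the $\F$-measurable functions
\begin{equation}\label{eq:q}
q_n(\omega):=Q\bigl(\{r: T(r,\omega)=n\}\bigr),\qquad n\in\Nb .
\end{equation}
These particular versions are nonnegative and sum to $1$ at \emph{every}
$\omega$, because they form the distribution of $T(\cdot,\omega)$.

\section{Random Stopping Times}\label{sec:model}

The definitions in this section are those of STV. Let $(\F_n)_{n\in\N}$ be a
filtration with $\F=\F_\infty:=\sigma(\bigcup_n\F_n)$. It is not assumed to be
complete. A \emph{stopping time} is a map $\sigma:\Omega\to\Nb$ with
$\{\sigma=n\}\in\F_n$ for all $n\in\Nb$, or equivalently, with
$\{\sigma\le n\}\in\F_n$ for all $n\in\N$.

Each random stopping time $\eta$ below comes with a lottery and a map $T_\eta$
as in Section~\ref{sec:rv}. We write $\prob_\eta$ for the detailed distribution
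of $T_\eta$, and $q^\eta_n$ for the densities \eqref{eq:q}.

\subsection{Randomized Stopping Times}

\begin{definition}
A \emph{randomized stopping time} is an adapted process
$\rho=(\rho_n)_{n\in\Nb}$ whose values are nonnegative and sum to $1$ at every
$\omega\in\Omega$.
\end{definition}

The lottery is $(I,\B,\lambda)$, and
$T_\rho(r,\omega):=\min\{n\in\N: r\le\sum_{j\le n}\rho_j(\omega)\}$. Thus, for
$n\in\N$,
\begin{equation}\label{eq:rho}
T_\rho(r,\omega)\le n
\quad\Longleftrightarrow\quad
r\le\rho_1(\omega)+\dots+\rho_n(\omega).
\end{equation}
In particular, $T_\rho$ is jointly measurable and $q^\rho=\rho$.

\subsection{Behavior Stopping Times}

\begin{definition}
A \emph{behavior stopping time} is a sequence $\beta=(\beta_n)_{n\in\N}$ in
which each $\beta_n:\Omega\to[0,1]$ is $\F_n$-measurable.
\end{definition}

The lottery is a sequence $r=(r_n)_{n\in\N}$ of independent uniform draws from
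$I$, and $T_\beta(r,\omega):=\min\{n\in\N: r_n\le\beta_n(\omega)\}$. By
independence,
\begin{equation}\label{eq:beta}
q^\beta_n=\beta_n\prod_{j<n}(1-\beta_j)\quad(n\in\N),
\qquad
q^\beta_\infty=\prod_{j\in\N}(1-\beta_j).
\end{equation}

\subsection{Mixed Stopping Times}

\begin{definition}
A \emph{mixed stopping time} is a family $(\mu(r,\cdot))_{r\in I}$ of stopping
times for which the map $\mu:I\times\Omega\to\Nb$ is
$(\B\otimes\F)$-measurable.
\end{definition}

The lottery is $(I,\B,\lambda)$, and $T_\mu:=\mu$, so that
\begin{equation}\label{eq:mu}
q^\mu_n(\omega)=\int_0^1\One_{\{\mu(r,\omega)=n\}}\,\D r,\qquad n\in\Nb .
\end{equation}
The set $\{\mu=n\}$ is not required to belong to $\B\otimes\F_n$.

\subsection{The Equivalence Theorem}

\begin{definition}
Random stopping times $\eta$ and $\eta'$, each of any of the three types, are
\emph{equivalent} when $\prob_\eta=\prob_{\eta'}$.
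\end{definition}

\begin{definition}
A probability measure on $\Omega\times\Nb$ is a \emph{stopping measure} when its
marginal on $\Omega$ is $P$ and, for each $n\in\N$, its density $p_n$ has an
$\F_n$-measurable version.
\end{definition}

\begin{theorem}[STV]\label{th:main}
For a probability measure $\nu$ on $\Omega\times\Nb$, each of the following
statements implies the other three.
\begin{enumerate}
\item[(a)] $\nu$ is a stopping measure.
\item[(b)] $\nu=\prob_\rho$ for some randomized stopping time $\rho$.
\item[(c)] $\nu=\prob_\beta$ for some behavior stopping time $\beta$.
\item[(d)] $\nu=\prob_\mu$ for some mixed stopping time $\mu$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We show that (a) $\Rightarrow$ (c) $\Rightarrow$ (b) $\Rightarrow$ (d)
$\Rightarrow$ (a).

\medskip\noindent\textbf{(a) implies (c).}
For each $n\in\N$ choose a real-valued $\F_n$-measurable version $p_n$ of the
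density of $\nu$, and set
\[
s_n:=1-\sum_{j<n}p_j,
\qquad
\beta_n:=
\begin{cases}
p_n/s_n & \text{if } 0<p_n\le s_n,\\
0 & \text{otherwise.}
\end{cases}
\]
Then $\beta$ is adapted and $[0,1]$-valued everywhere, so it is a behavior
stopping time. Almost surely, $0\le p_n\le s_n$ for all $n$. On this event
$p_n=\beta_ns_n$, and hence $s_{n+1}=(1-\beta_n)s_n$. Since $s_1=1$, we obtain
$p_n=\beta_n\prod_{j<n}(1-\beta_j)=q^\beta_n$ a.s.\ for every $n\in\N$.
Therefore $\nu=\prob_\beta$.

\medskip\noindent\textbf{(c) implies (b).}
Take $\rho:=q^\beta$. By \eqref{eq:q} it is nonnegative and sums to $1$
everywhere, and by \eqref{eq:beta} it is adapted. Since $q^\rho=\rho=q^\beta$,
we have $\prob_\rho=\prob_\beta$.

\medskip\noindent\textbf{(b) implies (d).}
Take $\mu:=T_\rho$. By \eqref{eq:rho} it is jointly measurable, and
$\{\mu(r,\cdot)\le n\}\in\F_n$ for all $r\in I$ and $n\in\N$. So $\mu$ is a
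mixed stopping time, and $\prob_\mu=\prob_\rho$ by definition.

\medskip\noindent\textbf{(d) implies (a).}
The marginal of $\prob_\mu$ on $\Omega$ is $P$. Fix $n\in\N$ and set
$h:=q^\mu_n-\E[q^\mu_n\mid\F_n]$, using a bounded version of the conditional
expectation. Then $\E[hY]=0$ for every bounded $\F_n$-measurable $Y$. This
applies to $Y=\E[q^\mu_n\mid\F_n]$ and, for each $r\in I$, to
$Y=\One_{\{\mu(r,\cdot)=n\}}$. Hence
\[
\E[h^2]=\E[h\,q^\mu_n]
=\int_0^1\E\bigl[h\,\One_{\{\mu(r,\cdot)=n\}}\bigr]\,\D r=0 .
\]
The middle equality follows from \eqref{eq:mu} and Fubini's theorem, applied to
the bounded $(\B\otimes\F)$-measurable function
$h(\omega)\One_{\{\mu(r,\omega)=n\}}$. Thus $h=0$ a.s., and
$\E[q^\mu_n\mid\F_n]$ is an $\F_n$-measurable version of the density $q^\mu_n$.
\qed

\section{Equivalence in Stopping Games}\label{sec:games}

Suppose that there are finitely many players $j=1,\dots,k$, where $k\ge2$.
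Player $j$ uses a random stopping time $\eta_j$ of any type, with lottery $Q_j$,
and the lotteries are independent. The detailed distribution
$\prob_{\eta_1,\dots,\eta_k}$ of the profile is the law of
\[
\bigl(\omega,T_{\eta_1}(r_1,\omega),\dots,T_{\eta_k}(r_k,\omega)\bigr)
\]
under $Q_1\otimes\dots\otimes Q_k\otimes P$.

\begin{definition}
Random stopping times $\eta_1$ and $\eta_1'$ are \emph{game equivalent} when
$\prob_{\eta_1,\eta_2,\dots,\eta_k}=\prob_{\eta_1',\eta_2,\dots,\eta_k}$ for all
random stopping times $\eta_2,\dots,\eta_k$.
\end{definition}

STV obtain their second main result by characterizing both kinds of equivalence
through payoffs, and then constructing an auxiliary stopping problem on an
enlarged space. It can instead be read off the densities. The formula that we
use is stated in STV for pairs of randomized stopping times, and it holds for
all three types alike.

\begin{theorem}[STV]\label{th:game}
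For random stopping times of any of the three types, equivalence and game
equivalence are the same relation.
\end{theorem}

\begin{proof}
For fixed $\omega$, the set of $(r_1,\dots,r_k)$ such that
$T_{\eta_j}(r_j,\omega)=n_j$ for all $j$ is a product set. By \eqref{eq:q} and
Fubini's theorem,
\[
\prob_{\eta_1,\dots,\eta_k}\bigl(A\times\{(n_1,\dots,n_k)\}\bigr)
=\E\Bigl[\One_A\prod_{j=1}^k q^{\eta_j}_{n_j}\Bigr]
\]
for all $A\in\F$ and $n_1,\dots,n_k\in\Nb$. If $\eta_1$ and $\eta_1'$ are
equivalent, their densities agree a.s., so replacing $\eta_1$ by $\eta_1'$
leaves the right-hand side unchanged. Conversely, summing over
$n_2,\dots,n_k$ gives $\prob_{\eta_1}(A\times\{n_1\})$, so game equivalence
implies equivalence.
\end{proof}

\end{document}
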